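\documentclass[leqno,10pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\B{\mathbb B}\def\E{\mathbb E}\def\PP{\mathbb P}
\def\ph{\varphi}\def\ve{\varepsilon}\def\ox{\bar x}\def\la{\langle}\def\ra{\rangle}
\def\cS{\mathcal S}\def\cc{\mathfrak c}
\def\gph{\operatorname{gph}}\def\dist{\operatorname{dist}}
\def\Prox{\operatorname{Prox}}\def\inte{\operatorname{int}}

\begin{document}
\begin{center}
{\bf\Large Variationally Convex Lipschitz Functions Modeled on the Norm:\\[0.5ex]
The Exact Oracle Threshold for Computing Proximal Points}
\end{center}
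\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract}. Khanh, Mordukhovich and Phat proved that prox-bounded variationally convex functions have locally convex Moreau envelopes, and they proposed to exploit this fact numerically. We determine how far the proposal can be carried out by black-box methods when the hidden convex function is a multiple of the Euclidean norm. The functions in question are $L$-Lipschitz on $\R^n$ and have no limiting subgradient of norm below $\mu$ except at their minimizer. Near that point their Moreau envelopes are exactly quadratic, and one proximal step solves the problem. Let $L/\mu=1+c/\ln^2n$ with $c>0$ fixed. If $c\le\pi^2/2$, a randomized algorithm computes this step to relative accuracy $\ve\le1/2$ from $O(n^3\ln^2(1/\ve))$ function values; other operations are not counted. If $c>\pi^2/2$ and $\ve\le1/2$ is fixed, the randomized oracle complexity is $\exp\big(n^{1-\pi/\sqrt{2c}+o(1)}\big)$, even when each query reveals the whole germ of the function. In particular, the complexity is exponential in $n$ for every fixed ratio $L/\mu>1$.}

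\section{Introduction}\label{sec:intro}

A function is {\em variationally convex} in the sense of Rockafellar \cite{r19} if a localization of its subgradient graph, together with the corresponding function values, coincides with that of a convex minorant. Khanh, Mordukhovich and Phat \cite[Theorems~3.2 and 4.4]{kmp} showed that, for l.s.c.\ prox-bounded functions, this amounts to prox-regularity plus local convexity of the {\em Moreau envelopes} with small parameters, and they proved the analogous statement for variational strong convexity. Further characterizations have since been obtained in \cite{gf,kmpv}, among other papers.

One motivation in \cite{kmp} is computational. Remark~3.3 of that paper suggests that variational convexity brings the subproblems defining the envelope and the {\em proximal mapping} within the reach of convex optimization. However, a method that works with the envelope has to evaluate it. Unless a formula is available, this must be done from information about the original function. The present paper measures the cost of that step.

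We choose a setting in which the conclusions of \cite{kmp} hold in their strongest form. Let $\ph\colon\R^n\to\R$ be $L$-Lipschitz with a global minimizer $\ox$, and suppose that its limiting subgradients satisfy
\begin{equation}\label{slope0}
\|v\|\ge\mu>0\quad\text{whenever }\;x\ne\ox\;\text{ and }\;v\in\partial\ph(x).
\end{equation}
Then $\ph$ is variationally convex at $\ox$ for $0$, and its convex model is $\ph(\ox)+\mu\|\cdot-\ox\|$. The localized subgradient graph is a vertical disk, as it is for the $\ell^0$ and log-sum penalties in \cite[Examples~2.5 and 2.6]{kmp}. On the ball of radius $\mu\lambda$ around $\ox$, the envelope $e_\lambda\ph$ is a quadratic function with Hessian $\lambda^{-1}I$, and the proximal mapping is identically equal to $\ox$. Besides the dimension and the accuracy, the only parameter that survives rescaling is $\kappa:=L/\mu\ge1$.

Our {\em main result} is a pair of bounds on the number $N$ of oracle calls that a randomized algorithm needs to compute this proximal point to a fixed relative accuracy $\ve\le1/2$. Put $\beta:=\sqrt{\kappa^2-1}$. For $n\ge5000$ and $0<\beta\le1/2000$ we prove that
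\begin{equation}\label{main0}
\beta^{46}e^{-\pi/\beta}\,n-4\ln n\;\le\;\ln(N+3)\;\le\;Ce^{-\pi/\beta}\,n+O(\ln n),
\end{equation}
where $C$ is an absolute constant. The upper bound uses only function values, while the lower bound allows every local oracle. It follows that polynomial oracle complexity ends at the {\em threshold}
\[
\kappa=1+\frac{\pi^2/2+o(1)}{\ln^2n}.
\]
The lower bound passes to every larger class of functions. Thus the convexity theorems of \cite{kmp} cannot be strengthened to an efficient black-box reduction, however close to one the fixed ratio $\kappa>1$ may be.

Both bounds come from the {\em logarithmic spiral}. Seen from its starting point, a descent curve of $\ph$ turns by at most about $\beta$ radians per unit of logarithmic distance. A quarter turn therefore needs the scale ratio $e^{-\pi/(2\beta)}$. Above that scale $\ph$ decreases in the direction of $\ox$, and Gaussian sampling detects this direction cheaply if the ratio is at most $n^{-1/2}$. For the lower bound we build functions whose descent curves turn at almost the maximal rate through a very long sequence of hidden directions. With high probability, each query uncovers at most one level of this sequence.

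The closest earlier result is due to Kornowski and Shamir \cite[Theorem~1]{ks}. They proved that randomized algorithms need exponentially many queries to approach a point with a small Clarke subgradient, where ``small'' means below some absolute fraction of the Lipschitz constant. They also proved that Lasry--Lions regularization of general Lipschitz functions is intractable \cite[Corollary~3]{ks}. We borrow their idea of hiding a descent channel in a random direction. Their channel runs straight out of a conical trap, a device that is unavailable for $\kappa<\sqrt2$; see Remark~\ref{rem:straight}. The recent exponential bounds in \cite{dy,k26} concern deterministic algorithms and Goldstein stationarity. One may also regard $\ph$ as an {\em approximately convex} function with relative error $\kappa-1$, but the general theory of such functions tolerates only errors that are polynomially small in $n$; see \cite{blnr,rl,sv}. Condition \eqref{slope0} raises the tolerance to order $1/\ln^2n$. We know of no published counterpart of either bound in \eqref{main0}.

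Several tools are classical. The logarithmic law of rotation for nearly isometric maps goes back to John \cite{john}, and its high-dimensional effects were studied by Matou\v skov\'a \cite{mat}. Lemma~\ref{lem:net} adapts the random coverings of Rogers \cite{rogers}. Hard instances that are uncovered one level at a time, as well as the median-of-means estimator, go back to Nemirovski and Yudin \cite{ny}.

Section~\ref{sec:prelim} describes the function class and the oracle model. Sections~\ref{sec:upper} and \ref{sec:lower} prove the upper and the lower bound, respectively. Section~\ref{sec:threshold} derives the threshold and applies it to proximal mappings, and Section~\ref{sec:concl} lists questions that remain open.

\section{Preliminaries and Discussions}\label{sec:prelim}

The norm is Euclidean, $\B_r(x)$ is the closed ball of radius $r$ around $x$, and $\angle(a,b)\in[0,\pi]$ is the angle between nonzero vectors. Let $\ph\colon\R^n\to\R$ be Lipschitz continuous. A vector $v$ is a {\em regular subgradient} of $\ph$ at $x$ if $\ph(y)\ge\ph(x)+\la v,y-x\ra+o(\|y-x\|)$. The {\em limiting subdifferential} $\partial\ph(x)$ collects the limits of regular subgradients at points tending to $x$; see \cite{rw}. For $\lambda>0$, the {\em Moreau envelope} $e_\lambda\ph(x)$ and the {\em proximal mapping} $\Prox_{\lambda\ph}(x)$ are the infimum and the set of minimizers of $y\mapsto\ph(y)+\|y-x\|^2/(2\lambda)$.

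\begin{Definition}[\bf variational convexity \cite{r19}]\label{def:vc}\rm
The function $\ph$ is {\em variationally convex} at $\ox$ for $\bar v\in\partial\ph(\ox)$ if there are a convex neighborhood $U\times V$ of $(\ox,\bar v)$, a level $a>\ph(\ox)$, and an l.s.c.\ convex function $\psi\le\ph$ on $U$ with
\[
\big\{(x,v)\in\gph\partial\ph\cap(U\times V)\;\big|\;\ph(x)<a\big\}=\gph\partial\psi\cap(U\times V)
\]
and with $\ph(x)=\psi(x)$ for all pairs $(x,v)$ in this set. If $\psi$ can be taken strongly convex with modulus $\sigma>0$, then $\ph$ is {\em variationally strongly convex} with that modulus.
\end{Definition}

We normalize the Lipschitz constant and the initial distance to one.

\begin{Definition}[\bf functions modeled on the norm]\label{def:class}\rm
For $\kappa\ge1$, the class $\cS_n(\kappa)$ consists of the $1$-Lipschitz functions $\ph\colon\R^n\to\R$ that have a global minimizer $\ox\in\B_1(0)$ and satisfy \eqref{slope0} with $\mu=1/\kappa$.
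\end{Definition}

These classes increase with $\kappa$. The following standard consequence of \eqref{slope0} is used repeatedly.

\begin{Lemma}[\bf descent steps]\label{lem:step}
Let $\ph\in\cS_n(\kappa)$ and $0<s\le\|x-\ox\|$. Then some $y$ with $\|y-x\|=s$ satisfies $\ph(y)\le\ph(x)-s/\kappa$. Consequently,
\begin{equation}\label{growth}
\kappa^{-1}\|x-\ox\|\le\ph(x)-\ph(\ox)\le\|x-\ox\|\quad\text{for all }\;x\in\R^n.
\end{equation}
\end{Lemma}
\begin{proof}
Fix $a\in(0,1/\kappa)$ and let $y$ minimize $\ph+a\|\cdot-x\|$ over $\B_s(x)$. If $y$ were an interior point, then $y\ne\ox$, and the Fermat and sum rules \cite[10.1 and 10.10]{rw} would give $v\in\partial\ph(y)$ with $\|v\|\le a$. This contradicts \eqref{slope0}. Hence $\|y-x\|=s$ and $\ph(y)\le\ph(x)-as$. Let $a\uparrow1/\kappa$ and use compactness. The choice $s=\|x-\ox\|$ gives the first inequality in \eqref{growth}, and the second is the Lipschitz property.
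\end{proof}

\begin{Proposition}[\bf variational convexity and Moreau envelopes in $\cS_n(\kappa)$]\label{prop:vc}
Every $\ph\in\cS_n(\kappa)$ has the following properties:

{\bf(i)} It is variationally convex at $\ox$ for $0$ with $U=\R^n$, $V=\inte\B_{1/\kappa}(0)$, $\psi=\ph(\ox)+\kappa^{-1}\|\cdot-\ox\|$, and any level $a>\ph(\ox)$.

{\bf(ii)} It is variationally strongly convex at $\ox$ for $0$ with every modulus $\sigma>0$.

{\bf(iii)} If $\lambda>0$ and $\|x-\ox\|\le\lambda/\kappa$, then $\Prox_{\lambda\ph}(x)=\{\ox\}$ and $e_\lambda\ph(x)=\ph(\ox)+\|x-\ox\|^2/(2\lambda)$.
\end{Proposition}
\begin{proof}
In (i) we have $\psi\le\ph$ by \eqref{growth}. Together with \eqref{slope0}, this shows that both localized graphs equal $\{\ox\}\times V$. The same argument proves (ii) with $U=\inte\B_{1/(\kappa\sigma)}(\ox)$, $V=\inte\B_{1/(2\kappa)}(0)$, and $\psi=\ph(\ox)+\frac1{2\kappa}\|\cdot-\ox\|+\frac\sigma2\|\cdot-\ox\|^2$. In (iii), estimate \eqref{growth} gives $\ph(y)\ge\ph(\ox)+\la x-\ox,y-\ox\ra/\lambda$ for all $y$, and therefore
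\[
\ph(y)+\frac{\|y-x\|^2}{2\lambda}\ge\ph(\ox)+\frac{\|x-\ox\|^2+\|y-\ox\|^2}{2\lambda},
\]
with equality at $y=\ox$.
\end{proof}

Conversely, a $1$-Lipschitz function with property (i) at some $\ox\in\B_1(0)$ clearly belongs to $\cS_n(\kappa)$. By (iii), locating $\ox$ is the same task as computing $\Prox_{\kappa\ph}(0)$.

\begin{Definition}[\bf oracle complexity]\label{def:oracle}\rm
A {\em randomized algorithm with $N$ queries} chooses points $y_1,\ldots,y_N\in\R^n$ in turn, receives the germ of $\ph$ at each of them, and outputs a point $y_{N+1}$. Each point is determined by the earlier answers and a random seed, and is assumed to be measurable in the seed. We write $N(n,\kappa,\ve)$ for the least $N$ such that some algorithm achieves $\|y_{N+1}-\ox\|\le\ve$ with probability at least $2/3$ for every $\ph\in\cS_n(\kappa)$.
\end{Definition}

The germ determines the function value, all subgradients, and all the second-order subdifferentials used in \cite{kmp}. Only queries are counted. From now on $\kappa>1$ and
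\begin{equation}\label{beta}
\beta:=\sqrt{\kappa^2-1},\qquad q:=e^{-\pi/(2\beta)}.
\end{equation}
The {\em standing assumptions} in Sections~\ref{sec:upper} and \ref{sec:lower} are $n\ge5000$ and $\beta\le1/2000$. Numerical constants other than $\pi$ have not been optimized.

\section{Upper Bound via Rotation of Descent Curves}\label{sec:upper}

We first show that the direction of descent at a small scale cannot be far from the direction of the minimizer.

\begin{Lemma}[\bf rotation estimate]\label{lem:turn}
Let $\ph\in\cS_n(\kappa)$, $z\ne\ox$, and $0<\rho\le d:=\|z-\ox\|$. Then there is $y$ with
\[
\|y-z\|=\rho,\qquad\ph(y)\le\ph(z)-\rho/\kappa,\qquad\angle(y-z,\ox-z)\le\beta\ln(d/\rho)+\beta.
\]
\end{Lemma}
\begin{proof}
Fix an integer $j\ge1$. Starting at $z$, take steps of length $1/j$ from Lemma~\ref{lem:step} while the distance to $\ox$ exceeds $1/j$, and then step directly to $\ox$. Every step lowers $\ph$ by at least $1/\kappa$ times its length; for the last step this is \eqref{growth}. We obtain a polygon $\gamma_j$ of length at most $\kappa d$. In the arc-length parametrization it satisfies $\ph(\gamma_j(s))\le\ph(z)-s/\kappa+2/j$. The Arzel\`a--Ascoli theorem yields a $1$-Lipschitz curve $\gamma\colon[0,\ell]\to\R^n$ from $z$ to $\ox$ with
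\[
\ell\le\kappa d\quad\text{and}\quad\ph\big(\gamma(s)\big)\le\ph(z)-s/\kappa\;\text{ on }\;[0,\ell].
\]
Since $\ph$ and $\gamma$ are $1$-Lipschitz, the function $r(s):=\|\gamma(s)-z\|$ satisfies $s/\kappa\le r(s)\le s$. Choose $s_0$ with $r(s_0)=\rho$ and put $y:=\gamma(s_0)$. Then $s_0\ge\rho$, which gives the required decrease of $\ph$.

The unit vector $\xi(s):=(\gamma(s)-z)/r(s)$ is Lipschitz on $[s_0,\ell]$, and $(r')^2+r^2\|\xi'\|^2=\|\gamma'\|^2\le1$ almost everywhere. The Cauchy--Schwarz inequality gives $r'+\beta r\|\xi'\|\le\sqrt{1+\beta^2}=\kappa$. Hence
\[
\beta\int_{s_0}^\ell\|\xi'\|\,ds\le\int_{s_0}^\ell\frac{\kappa-r'}{r}\,ds\le\kappa^2\ln\frac{\kappa d}{\rho}-\ln\frac d\rho=\beta^2\ln\frac d\rho+\kappa^2\ln\kappa.
\]
The angle between $\xi(s_0)$ and $\xi(\ell)$ is at most $\int_{s_0}^\ell\|\xi'\|\,ds$. It remains to note that $\kappa^2\ln\kappa\le\kappa^2\beta^2/2\le\beta^2$.
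\end{proof}

As long as this angle stays slightly below $\pi/2$, a step toward $\ox$ lowers the function.

\begin{Lemma}[\bf monotonicity above the critical scale]\label{lem:mono}
Let $\ph\in\cS_n(\kappa)$ and $z\ne\ox$, and let $w$ be a unit vector with $\angle(w,\ox-z)\le\beta$. Then
\[
\ph(z+hw)\le\ph(z)-\beta h/2\quad\text{whenever}\quad110\beta q\|z-\ox\|\le h\le\beta\|z-\ox\|.
\]
\end{Lemma}
\begin{proof}
Put $d:=\|z-\ox\|$ and $\rho:=h/\sin2\beta$. From $\beta\le\sin2\beta\le2\beta$ and $e^4<55$ we get $e^4qd\le\rho\le d$, so $\ln(d/\rho)\le\pi/(2\beta)-4$. The point $y$ from Lemma~\ref{lem:turn} thus satisfies $\angle(y-z,w)\le\pi/2-2\beta$, that is, $\la y-z,w\ra\ge h$. It follows that $\|z+hw-y\|^2\le\rho^2-h^2=\rho^2\cos^22\beta$. Using $\cos2\beta\le1-3\beta^2/2$ and $1/\kappa\ge1-\beta^2/2$, we conclude that
\[
\ph(z+hw)-\ph(z)\le\rho\big(\cos2\beta-1/\kappa\big)\le-\beta^2\rho\le-\beta h/2.\qedhere
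\]
\end{proof}

The algorithm below uses a single Gaussian sample to test steps of this length in all directions at once.

\begin{Theorem}[\bf upper bound from function values]\label{thm:upper}
There is an absolute constant $C$ such that, for $n\ge5000$, $0<\beta\le1/2000$, and $0<\ve\le1/2$,
\[
N(n,\kappa,\ve)\le Cn^3\exp\big(Ce^{-\pi/\beta}n\big)\ln^2(1/\ve).
\]
This bound is achieved by an algorithm that uses only values of $\ph$.
\end{Theorem}
\begin{proof}
Put $\beta_*:=\min\{1/2000,1/\ln n\}$. The classes $\cS_n(\kappa)$ increase with $\beta$, and $e^{-\pi/\beta_*}n\le1$. So it suffices to treat $\beta\ge\beta_*$. We describe a {\em stage} which, given $x_0$ and $d$ with $\|x_0-\ox\|\le d$, finds a point within $d/2$ of $\ox$. The algorithm starts with $x_0=0$ and $d=1$ and runs $S:=\lceil\log_2(1/\ve)\rceil$ stages. Set
\[
\sigma:=\frac{\beta d}{16\sqrt n},\qquad s:=\max\big\{1,\,5280q\sqrt n\big\},\qquad h:=s\sigma.
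\]
Then $s\le2\sqrt n$ and $330\beta qd\le h\le\beta d/8$. Let $G$ be a standard Gaussian vector in $\R^n$ and put $\Phi(x):=\E\,\ph(x+\sigma G)$. This function is $1$-Lipschitz. By \eqref{growth} and Jensen's inequality,
\begin{equation}\label{Phi}
\kappa^{-1}\|x-\ox\|\le\Phi(x)-\ph(\ox)\le\|x-\ox\|+\beta d/16.
\end{equation}

{\em Existence of a good step.} Suppose that
\begin{equation}\label{annulus}
d/4\le\|x-\ox\|\le2d,
\end{equation}
and let $w_x:=(\ox-x)/\|\ox-x\|$. If $\|G\|\le2\sqrt n$, then $z:=x+\sigma G$ satisfies $\|z-x\|\le\beta d/8\le\beta\|x-\ox\|/2$. Hence $d/8\le\|z-\ox\|\le3d$ and $\angle(w_x,\ox-z)\le\arcsin(\beta/2)\le\beta$, so Lemma~\ref{lem:mono} applies to $z$, $w_x$, and $h$. By Chebyshev's inequality, the event $\|G\|^2>4n$ has probability at most $2/(9n)\le\beta/10$. On that event we use $\ph(z+hw_x)-\ph(z)\le h$. Taking expectations gives $\Phi(x+hw_x)\le\Phi(x)-3\beta h/8$. Fix a $(\beta/8)$-net $W$ of the unit sphere with $|W|\le(24/\beta)^n$. Then \eqref{annulus} implies
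\begin{equation}\label{goodstep}
\min_{w\in W}\Phi(x+hw)\le\Phi(x)-\beta h/4.
\end{equation}

{\em Estimation.} For any $x$ and $w\in W$, consider the random variable
\[
Y_w:=\big(\ph(x+\sigma G)-\ph(x)\big)\exp\big(s\la w,G\ra-s^2/2\big).
\]
Shifting the Gaussian measure gives $\E Y_w=\Phi(x+hw)-\ph(x)$ and
\[
\E Y_w^2\le\sigma^2e^{s^2}\,\E\|G+2sw\|^2=\sigma^2e^{s^2}(n+4s^2)\le17nh^2e^{s^2}.
\]
By Chebyshev's inequality, the mean of $M:=\lceil20000\,ne^{s^2}\beta^{-2}\rceil$ independent copies is within $\beta h/16$ of $\E Y_w$ with probability at least $3/4$. By Hoeffding's inequality, the median of $J$ independent means misses this accuracy with probability at most $e^{-J/8}$. The same $MJ+1$ values of $\ph$ serve for all $w\in W$. One {\em iteration} draws fresh samples, picks $w\in W$ with the smallest estimate, and replaces $x$ by $x+hw$. If \eqref{annulus} holds and all estimates are accurate, then \eqref{goodstep} shows that the iteration lowers $\Phi$ by at least $\beta h/8\ge\beta^2d/(128\sqrt n)$.

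{\em Completion of a stage.} Perform $K:=\lceil256\sqrt n\,\beta^{-2}\rceil$ iterations, and return the point with the smallest value of $\ph$ among the iterates $x_0,\ldots,x_{K-1}$. Assume that all estimates are accurate. While $\Phi$ has not increased, \eqref{Phi} keeps the iterates within $\kappa(1+\beta/16)d\le2d$ of $\ox$. If $x_0,\ldots,x_{K-1}$ were all at distance at least $d/4$ from $\ox$, then $\Phi$ would drop by at least $2d$, which \eqref{Phi} forbids. So one of them is within $d/4$ of $\ox$. By \eqref{growth}, the returned point is within $\kappa d/4\le d/2$ of $\ox$.

With $J:=\lceil8\ln(3SK|W|)\rceil$, all estimates in all stages are accurate with probability at least $2/3$. The number of function values is
\[
SK(MJ+1)=O\big(n^{5/2}\beta^{-4}\ln(1/\beta)\,e^{s^2}S^2\big).
\]
Since $1/\beta\le\max\{2000,\ln n\}$ and $s^2\le1+5280^2e^{-\pi/\beta}n$, the theorem follows.
\end{proof}

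\section{Lower Bound via Spiral Channels}\label{sec:lower}

The hard functions have their minimizer at a random unit vector $u$. At points almost orthogonal to $u$, the distance to $u$ is close to
\[
b(x):=\sqrt{1+\|x\|^2},
\]
which carries no information about $u$. The slope of $b$ is too small, so we supply the missing descent by channels that start in decoy directions and gradually turn toward $u$. The decoys are taken from sets of the following kind.

\begin{Lemma}[\bf a sparse set meeting all unit spheres of low codimension]\label{lem:net}
Let $\Gamma:=n^{-2}\Z^n\cap[0,4)^n$. There is a closed set $Q\subset\R^n$ with the following properties:

{\bf(i)} For all $z,v_1,v_2,v_3\in\R^n$, there is a unit vector $e$ orthogonal to $v_1,v_2,v_3$ such that $z+e\in Q$.

{\bf(ii)} If $\xi$ is uniform on $\Gamma$, then $\PP\{\dist(y,Q+\xi)<1-\eta\}\le n^6e^{-\eta n}$ for all $y\in\R^n$ and $\eta\in(0,1)$.
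\end{Lemma}
\begin{proof}
In (i) we may assume that $v=(v_1,v_2,v_3)$ is an orthonormal triple. Let $\mathcal V$ be a maximal $(1/n)$-separated set of such triples in the norm of $\R^{3n}$. Comparing volumes gives $|\mathcal V|\le(4n)^{3n}$, so $|\Gamma\times\mathcal V|\le(256n^5)^n<e^{n^2}$. For $(z',v')\in\Gamma\times\mathcal V$ put
\[
A(z',v'):=\Big\{z'+\sum_{i=1}^3a_iv_i'+w\;\Big|\;|a_i|\le\frac1n,\;\;w\perp v_1',v_2',v_3',\;\;1-\frac1n\le\|w\|\le1\Big\}.
\]
Write $\nu_k$ for the volume of the unit ball in $\R^k$. The set $A(z',v')$ has diameter less than $4$ and volume
\[
8n^{-3}\nu_{n-3}\big(1-(1-1/n)^{n-3}\big)\ge4n^{-3}\nu_n.
\]
Choose $M:=\lceil4^{n-1}n^5/\nu_n\rceil$ independent uniform points in $[0,4)^n$, and let $P$ be the set of all their translates by $4\Z^n$. A given set $A(z',v')$ misses $P$ with probability at most $e^{-n^2}$. Hence we can fix $P$ meeting all of them. Define $Q:=P+\B_{5/n}(0)$.

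To verify (i), assume by periodicity that $z\in[0,4)^n$. Pick $(z',v')\in\Gamma\times\mathcal V$ with $\|z-z'\|\le1/n$ and $\|v-v'\|\le1/n$. A point of $P\cap A(z',v')$ lies within $2/n$ of $z'+e'$ for some unit vector $e'$ orthogonal to all $v_i'$. The projection of $e'$ onto the span of the $v_i$ has norm at most $1/n$. So $e'$ is within $2/n$ of a unit vector $e$ orthogonal to all $v_i$, and $\dist(z+e,P)\le5/n$.

To verify (ii), let $\xi'$ be uniform on $[0,n^{-2})^n$ and independent of $\xi$. Then $\xi+\xi'$ is uniform on $[0,4)^n$ and $\|\xi'\|\le1/n$. The event in (ii) forces $\dist(y-\xi-\xi',P)<1-\eta+6/n$. Its probability is therefore at most
\[
M\nu_n4^{-n}(1-\eta+6/n)^n\le n^5e^{6-\eta n}\le n^6e^{-\eta n}.\qedhere
\]
\end{proof}

Now we fix the parameters of the construction:
\begin{equation}\label{param}
\begin{gathered}
\omega:=\beta^3,\qquad\alpha:=\frac\beta{1+2\beta},\qquad\varrho:=e^{-\pi/(2\alpha)}=e^{-\pi}q,\qquad R:=\frac3\omega,\\
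t_k:=\omega^4\varrho^k\;\;(k\ge0),\qquad r_k:=\omega^{-10}t_{k-1}\;\;(k\ge1),\qquad\delta:=\omega^2t_1,\qquad\eta:=\tfrac12\omega^{12}\varrho^2.
\end{gathered}
\end{equation}
The assumption $\beta\le1/2000$ gives $\omega\le10^{-3}$, $\varrho\le\omega^6$, $\alpha^2\le\beta^2-3\beta^3$, and $4\delta\le\beta^3/2$. In particular,
\begin{equation}\label{budget}
1+\alpha^2+4\delta\le1+\beta^2-\tfrac52\beta^3\le(1-\omega)^2\kappa^2.
\end{equation}
Let $D\ge3$ be an integer, let $u$ be a unit vector, and let $\xi_1,\ldots,\xi_D\in\Gamma$. Put $e_0:=u$ and $Q_k:=r_k(Q+\xi_k)$.

\begin{Definition}[\bf channels and tails]\label{def:channel}\rm
For $1\le m\le D-1$, an {\em $m$-tail} is a tuple $\cc=(z,e_m,\ldots,e_D)$ in which $\|z\|\le R$ and the $e_k$ are unit vectors with
\[
e_k\perp z\;\text{ and }\;z+r_ke_k\in Q_k\quad(m\le k\le D),\qquad e_k\perp e_{k+1}\quad(m\le k<D).
\]
A {\em channel} is a $1$-tail that also satisfies $e_1\perp u$ and $|\la z,u\ra|\le\delta$. We call $z$ the {\em base} of $\cc$.
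\end{Definition}

By Lemma~\ref{lem:net}(i), we can choose the vectors $e_k$ in decreasing order of $k$, each orthogonal to $z$, to $u$, and to the previously chosen one. This gives the following {\em extension property}. If $\|z\|\le R$ and $|\la z,u\ra|\le\delta$, then $z$ is the base of a channel, and every $m$-tail with $m\ge2$ and base $z$ extends to a channel.

Given a channel $\cc$, set $e(t):=u$ for $t\in[t_0,1]$ and
\[
e(t):=\cos\Big(\alpha\ln\frac{t_k}t\Big)e_k+\sin\Big(\alpha\ln\frac{t_k}t\Big)e_{k+1}\quad\text{for }\;t\in[t_{k+1},t_k],\;\;0\le k<D.
\]
Since $\alpha\ln(t_k/t_{k+1})=\pi/2$, this is a continuous curve of unit vectors with $e(t_k)=e_k$, and both coefficients lie in $[0,1]$. For $t\in[t_D,1]$ define
\begin{equation}\label{cone}
\gamma(t):=(1-t)z+te(t),\qquad g(t):=(1-t+\omega t)\,b(z),\qquad f_{\cc,t}(x):=g(t)+\|x-\gamma(t)\|.
\end{equation}
The same formulas make sense for an $m$-tail and $t\in[t_D,t_m]$. With $\chi(x):=(1-\omega)\|x\|+2$, put
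\begin{align}
\ph(x)&:=\min\Big\{\chi(x),\;\min\big\{f_{\cc,t}(x)\;\big|\;\cc\text{ is a channel},\;t\in[t_D,1]\big\}\Big\},\label{hard}\\
\ph_m(x)&:=\min\Big\{\chi(x),\;\min\big\{f_{\cc,t}(x)\;\big|\;\cc\text{ is an $m$-tail},\;t\in[t_D,t_m]\big\}\Big\}.\label{trunc}
\end{align}
The minima are attained because channels and tails form nonempty compact sets. Observe that $\ph_m$ depends on $\xi_m,\ldots,\xi_D$ but not on $u,\xi_1,\ldots,\xi_{m-1}$.

\begin{Lemma}[\bf admissibility of the hard functions]\label{lem:member}
The function \eqref{hard} belongs to $\cS_n(\kappa)$, and its minimizer is $u$.
\end{Lemma}
\begin{proof}
As a minimum of $1$-Lipschitz functions, $\ph$ is $1$-Lipschitz. We have $g\ge\omega$ and $\chi\ge2$, while a channel with base $0$ has $\gamma(1)=u$ and $g(1)=\omega$. Hence $u$ is a global minimizer with $\ph(u)=\omega$. It suffices to check \eqref{slope0} for a regular subgradient $v$ at a point $x\ne u$, since the bound then passes to limits.

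If $\ph(x)=\chi(x)$, then $x\ne0$ because $\ph(0)\le1+\omega<2$. Thus $\chi$ is differentiable at $x$ and touches $\ph$ from above there. This forces $v=\nabla\chi(x)$, and $\|v\|=1-\omega\ge1/\kappa$ by \eqref{budget}. If $\ph(x)=f_{\cc,t}(x)$ with $x\ne\gamma(t)$, the same argument gives $\|v\|=1$.

In the remaining case, $x=\gamma(t)$ and $\ph(x)=g(t)$ for some channel, and $t<1$ because $x\ne u$. Since $\ph(\gamma(t'))\le g(t')$ for $t'>t$, taking right derivatives yields
\[
\la v,\gamma'(t)\ra\le-(1-\omega)b(z),\quad\text{where }\;\gamma'(t)=p-z\;\text{ and }\;p:=e(t)+te'(t).
\]
The vector $p$ lies in the span of two consecutive vectors $e_k,e_{k+1}$, and $\|p\|^2\le1+\alpha^2$. Among the $e_k$, only $e_0=u$ can fail to be orthogonal to $z$, so $|\la p,z\ra|\le2\delta$. By \eqref{budget} and $b(z)\ge1$,
\[
\|\gamma'(t)\|^2\le b(z)^2+\alpha^2+4\delta\le(1-\omega)^2\kappa^2b(z)^2.
\]
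Therefore $\|v\|\ge1/\kappa$.
\end{proof}

Call a point $y$ {\em $m$-typical} if either $\|y\|>R$, or
\begin{equation}\label{typical}
|\la y,u\ra|\le\delta/2\quad\text{and}\quad\dist(y,Q_k)\ge(1-\eta)r_k\;\text{ for }\;k=1,\ldots,m.
\end{equation}
The next lemma is the core of the argument: at such points the oracle sees nothing of the coarser levels.

\begin{Lemma}[\bf invisibility of coarse levels]\label{lem:invisible}
If $2\le m\le D-1$ and $y$ is $m$-typical, then $\ph=\ph_m$ on a neighborhood of $y$.
\end{Lemma}
\begin{proof}
We start with two estimates that hold for every function $f_{\cc,t}$ in \eqref{hard} or \eqref{trunc}. On $\B_{R+1}(0)$ we have $b\le4/\omega$, and hence $\|\nabla b\|=\sqrt{1-b^{-2}}\le1-\omega^2/32$ there. Elsewhere $\|\nabla b\|\le1$. Integrating along the segment from $z$ to $y$ gives
\[
b(y)\le b(z)+\|y-z\|-\frac{\omega^2}{32}\min\{\|y-z\|,1\}.
\]
Also $\|\gamma(t)-z\|\le4t/\omega$ and $g(t)\ge b(z)-4t/\omega$. Together these yield the first estimate
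\begin{equation}\label{far}
f_{\cc,t}(y)\ge b(y)+\frac{\omega^2}{32}\min\{\|y-z\|,1\}-\frac{8t}\omega.
\end{equation}
Next, $\la z,e(t)\ra=0$ for $t\le t_1$, while $|\la z,e(t)\ra|\le\delta\le\omega^2t$ for $t\ge t_1$. Since $\|z-e(t)\|^2=b(z)^2-2\la z,e(t)\ra$, we get
\[
\|\gamma(t)-e(t)\|=(1-t)\|z-e(t)\|\le(1-t)b(z)+\omega^2t.
\]
The triangle inequality now gives the second estimate
\begin{equation}\label{near}
f_{\cc,t}(y)\ge\|y-e(t)\|+\omega t-\omega^2t.
\end{equation}
If $\|y\|>R$, then \eqref{near} implies $f_{\cc,t}(y)\ge\|y\|-1>\chi(y)$. Hence $\ph=\chi=\ph_m$ outside $\B_R(0)$. From now on we assume that $\|y\|\le R$ and that \eqref{typical} holds.

We claim that
\begin{equation}\label{claim}
f_{\cc,t}(y)\ge b(y)+\omega t/2\quad\text{for every channel }\cc\text{ and every }t\in[t_m,1].
\end{equation}
If $t\le t_0=\omega^4$ and $\|y-z\|\ge t/\omega^4$, this follows from \eqref{far}, because $1/(32\omega^2)-8/\omega\ge1$. In all other cases we show that
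\begin{equation}\label{inner}
\la y,e(t)\ra\le2\omega^2t.
\end{equation}
For $t\ge t_1$ we have $\la y,e_0\ra\le\delta\le\omega^2t$, which settles the case $t\ge t_0$. So let $t\in[t_{k+1},t_k]$ with $0\le k<m$, and let $\|y-z\|\le t/\omega^4$. It suffices to prove $\la y,e_j\ra\le\omega^2t$ for $j\in\{k,k+1\}$, and the index $j=0$ has just been treated. For $j\ge1$, the relations $z+r_je_j\in Q_j$ and $e_j\perp z$ together with \eqref{typical} give
\[
(1-2\eta)r_j^2\le\|y-z-r_je_j\|^2=\|y-z\|^2-2r_j\la y,e_j\ra+r_j^2.
\]
Since $t_{j+1}\le t\le t_{j-1}$, the choices in \eqref{param} lead to
\[
\la y,e_j\ra\le\eta r_j+\frac{\|y-z\|^2}{2r_j}\le\frac{\omega^2t_{j+1}}2+\frac{\omega^2t^2}{2t_{j-1}}\le\omega^2t.
\]
This proves \eqref{inner}. From $\|y-e(t)\|^2=b(y)^2-2\la y,e(t)\ra$ and $b(y)\ge1$ we obtain $\|y-e(t)\|\ge b(y)-4\omega^2t$. Then \eqref{near} gives $f_{\cc,t}(y)\ge b(y)+\omega t-5\omega^2t$, and \eqref{claim} follows.

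Let $\Psi$ be defined as in \eqref{hard} with $t$ restricted to $[t_D,t_m]$. By the extension property, $\Psi$ is also obtained from \eqref{trunc} by keeping only the tails with $|\la z,u\ra|\le\delta$. Moreover, $y$ itself is the base of a channel. Evaluating that channel at $t=t_D$ gives
\[
\Psi(y)\le(1+\omega t_D)\,b(y)\le b(y)+4t_D.
\]
By \eqref{claim}, each function that enters $\ph$ but not $\Psi$ has value at least $b(y)+\omega t_{D-1}/2$ at $y$. Each function that enters $\ph_m$ but not $\Psi$ has $\|y-z\|\ge\delta/2$ and $t\le t_2\le\omega^6t_1$. By \eqref{far}, its value at $y$ is at least $b(y)+(\omega^4/64-8\omega^5)t_1$. Both lower bounds strictly exceed $b(y)+4t_D$, since $\varrho\le\omega^6$ and $\omega\le10^{-3}$. All the functions involved are $1$-Lipschitz, so $\ph=\Psi=\ph_m$ near $y$.
\end{proof}

We can now prove the main result of this section.

\begin{Theorem}[\bf lower bound for arbitrary local oracles]\label{thm:lower}
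For $n\ge5000$, $0<\beta\le1/2000$, and $0<\ve\le1/2$,
\[
N(n,\kappa,\ve)+3\ge n^{-4}\exp\big(\beta^{46}e^{-\pi/\beta}n\big).
\]
\end{Theorem}
\begin{proof}
Take an algorithm with $N$ queries that succeeds with probability at least $2/3$ on every function in $\cS_n(\kappa)$, and put $D:=N+3$. Choose $u$ uniformly on the unit sphere and $\xi_1,\ldots,\xi_D$ uniformly on $\Gamma$, independently of each other and of the seed. Let $\zeta:=\omega^{15}\varrho^2\le\eta$. For a fixed $y\in\B_R(0)$, the spherical cap estimate \cite[Lemma~2.2]{ball} gives
\[
\PP\big\{|\la y,u\ra|>\delta/2\big\}\le2\exp\Big(-\frac{n\delta^2}{8R^2}\Big)=2\exp\Big(-\frac{n\omega^{14}\varrho^2}{72}\Big)\le2e^{-\zeta n}.
\]
Combining this with Lemma~\ref{lem:net}(ii), we get for every fixed $y\in\R^n$ and $m\le D-1$ that
\begin{equation}\label{atypical}
\PP\{y\text{ is not $m$-typical}\}\le Dn^6e^{-\zeta n}.
\end{equation}
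This event involves only $u,\xi_1,\ldots,\xi_m$.

Consider a {\em simulated run}, in which the $i$th query is answered by the germ of $\ph_{D-i}$. If the algorithm is undefined on some sequence of answers, let it choose the origin. Denote the resulting queries and output by $y_1,\ldots,y_{N+1}$. The point $y_i$ depends only on the seed and on the $\xi_k$ with $k>D-i$. Hence it is independent of $u,\xi_1,\ldots,\xi_{D-i}$. By \eqref{atypical}, the event
\[
\mathcal E:=\big\{y_i\text{ is $(D-i)$-typical for all }i=1,\ldots,N+1\big\}
\]
fails with probability at most $D^2n^6e^{-\zeta n}$. Fix $u,\xi_1,\ldots,\xi_D$ for which the same bound holds over the seed alone, and let $\ph$ be the corresponding function \eqref{hard}. By Lemma~\ref{lem:member}, it belongs to $\cS_n(\kappa)$ with $\ox=u$.

Since $2\le D-i\le D-1$, Lemma~\ref{lem:invisible} and induction on $i$ show that on $\mathcal E$ the true run on $\ph$ coincides with the simulated one. Its output is then $2$-typical, which implies $\|y_{N+1}-u\|\ge1-\delta/2>1/2$. So the algorithm fails on $\mathcal E$, and consequently $D^2n^6e^{-\zeta n}\ge2/3$. This yields $D\ge n^{-4}e^{\zeta n/2}$. Finally, $\zeta/2=\frac12e^{-2\pi}\beta^{45}e^{-\pi/\beta}\ge\beta^{46}e^{-\pi/\beta}$.
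\end{proof}

\begin{Remark}[\bf discussion of the construction]\label{rem:straight}\rm\,

{\bf(i)} Suppose that a $1$-Lipschitz function decreases at rate $1/\kappa$ along a segment issuing from $p$ in a direction $u$. For small $w\perp u$, minimizing $\sqrt{t^2+\|w\|^2}-t/\kappa$ over $t$ gives $\ph(p+w)-\ph(p)\le\sqrt{1-\kappa^{-2}}\,\|w\|$. If $\kappa<\sqrt2$, the function therefore cannot rise from $p$ with slope $1/\kappa$ in these directions. This is why a straight channel hidden behind a conical trap, as in \cite{ks}, does not suffice here.

{\bf(ii)} The constant $\pi$ arises twice. The direction $u$ is used during one quarter turn, which has scale ratio $\varrho$, and it is concealed by a spherical cap bound with exponent of order $\varrho^2n$, up to powers of $\beta$. A decoy direction is used during two quarter turns, with total scale ratio $\varrho^2$. The exponent in Lemma~\ref{lem:net}(ii) is linear in $\eta$, so it is again of order $\varrho^2n$. A bound quadratic in $\eta$ would have given $e^{-2\pi/\beta}$ in Theorem~\ref{thm:lower} and would not have matched Theorem~\ref{thm:upper}.
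\end{Remark}

\section{The Threshold and Applications to Proximal Mappings}\label{sec:threshold}

Combining the two bounds locates the transition from polynomial to superpolynomial complexity.

\begin{Theorem}[\bf exact threshold]\label{thm:threshold}
Let $0<\ve\le1/2$, let $c>0$ be fixed, and put $\kappa_n:=1+c/\ln^2n$. The following assertions hold as $n\to\infty$:

{\bf(i)} If $c\le\pi^2/2$, then $N(n,\kappa_n,\ve)=O\big(n^3\ln^2(1/\ve)\big)$, uniformly in $\ve$.

{\bf(ii)} If $c>\pi^2/2$ and $\ve$ is fixed, then $N(n,\kappa_n,\ve)=\exp\big(n^{1-\pi/\sqrt{2c}+o(1)}\big)$.

{\bf(iii)} If $\kappa>1$ and $\ve$ are fixed, then $N(n,\kappa,\ve)$ grows at least exponentially in $n$. If moreover $\beta\le1/2000$, then
\[
\beta^{46}e^{-\pi/\beta}\le\liminf_{n\to\infty}\frac{\ln N(n,\kappa,\ve)}n\le\limsup_{n\to\infty}\frac{\ln N(n,\kappa,\ve)}n\le Ce^{-\pi/\beta}.
\]
\end{Theorem}
\begin{proof}
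For $\kappa=\kappa_n$ we have $\beta^2=2c/\ln^2n+c^2/\ln^4n$, so $\pi/\beta=(\pi/\sqrt{2c})\ln n+o(1)$. Hence
\[
e^{-\pi/\beta}n=(1+o(1))\,n^{1-\pi/\sqrt{2c}}\quad\text{and}\quad\beta^{46}=n^{-o(1)}.
\]
Assertions (i) and (ii) now follow from Theorems~\ref{thm:upper} and \ref{thm:lower}. The same theorems give (iii) for $\beta\le1/2000$, and the exponential lower bound extends to larger $\kappa$ because the classes increase.
\end{proof}

The characterizations in \cite{kmp} concern small proximal parameters. The next corollary shows that the cost does not depend on this parameter when the accuracy is measured on the natural scale $\mu\lambda$.

\begin{Corollary}[\bf cost of one proximal step]\label{cor:prox}
Fix $L>\mu>0$, $\lambda>0$, $x_0\in\R^n$, and $0<\ve\le1/2$. Consider all $L$-Lipschitz functions $\ph\colon\R^n\to\R$ that satisfy \eqref{slope0} with a global minimizer $\ox\in\B_{\mu\lambda}(x_0)$. Each of them is variationally strongly convex at $\ox$ for $0$ with every modulus, and its envelope $e_\lambda\ph$ is a strongly convex quadratic function on the ball $\B_{\mu\lambda}(\ox)$, which contains $x_0$. The number of local queries needed to compute $\Prox_{\lambda\ph}(x_0)$ within distance $\ve\mu\lambda$, with probability at least $2/3$ for every such $\ph$, equals $N(n,L/\mu,\ve)$.
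\end{Corollary}
\begin{proof}
The substitution $\ph\mapsto\ph(x_0+\mu\lambda\,\cdot)/(L\mu\lambda)$ maps this class bijectively onto $\cS_n(L/\mu)$. It converts germs into germs and divides distances by $\mu\lambda$. It remains to apply Proposition~\ref{prop:vc}.
\end{proof}

\begin{Remark}[\bf scope of the results]\rm
The lower bound holds for every class containing $\cS_n(\kappa)$, whereas the upper bound is proved only under \eqref{slope0}. The functions \eqref{hard} are nonsmooth, and we have verified \eqref{slope0} for their limiting subgradients, which are the ones in Definition~\ref{def:vc}. No claim is made about their Clarke subgradients. The results put no restriction on structured problems whose proximal mappings are known in closed form. They show that an efficient implementation of the program in \cite[Remark~3.3]{kmp} needs some information of this kind in addition to variational strong convexity.
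\end{Remark}

\section{Conclusions and Future Research}\label{sec:concl}

For Lipschitz variationally convex functions modeled on the Euclidean norm, the Moreau envelope near the solution is as simple as it can be. Nevertheless, the randomized oracle complexity of one proximal step passes from polynomial to superpolynomial at $L/\mu=1+(\pi^2/2+o(1))/\ln^2n$, and it is exponential for every fixed ratio above one. The threshold is set by the rate at which descent curves can spiral, a feature that the localized subgradient graph does not record.

Three questions remain. The exponents in Theorem~\ref{thm:threshold}(iii) differ by a power of $\beta$, and the exact exponential rate for a fixed $\kappa$ is not determined here. The algorithm of Theorem~\ref{thm:upper} searches an exponentially large net between queries, and it would be useful to have a version with polynomial running time up to the threshold. Finally, the threshold may be different for deterministic algorithms, or for functions that are smooth away from the minimizer.

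\end{document}
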